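# The Iterates of Monotone FISTA With Exact Line Search Need Not Converge, Even for the LASSO

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exact line search is a cheap way to speed up the monotone fast iterative shrinkage-thresholding algorithm (MFISTA), and it preserves the $O(1/k^2)$ bound on the cost. The iterates of FISTA itself are now known to converge. This paper shows that the guarantee for the line search version cannot be improved in the same way. We construct a specially tuned LASSO problem with eight unknowns on which MFISTA with exact line search, standard step size and standard momentum fails to converge for an open set of starting points. Every line search has a unique solution and the cost converges linearly, but the iterates have two cluster points with disjoint supports. We also find the sharp limit on the step length. For finite-dimensional convex problems with a minimizer, the iterates converge if the steps $\mu_k$ are nonnegative and $\limsup\mu_k/t_k<2$, where $t_k$ is the momentum parameter. In the example, the steps are nonnegative and this limit equals 2 for one of the starting points.**

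***Index Terms*— Iterative shrinkage-thresholding, line search, LASSO, convergence of iterates.**

## I. Introduction

Many sparse reconstructions are computed by minimizing the LASSO cost

$$\Psi(\mathbf f)=\tfrac12\|\mathbf g-\mathbf H\mathbf f\|_2^2+\lambda\|\mathbf f\|_1, \tag{1}$$

where $\mathbf g$ holds the data and $\mathbf H$ models the system. Standard solvers include the fast iterative shrinkage-thresholding algorithm (FISTA) [1], its monotone version MFISTA [2], and the overrelaxed version OMFISTA [3]. Along a line, (1) can be minimized exactly by a median formula [4]. Zibetti, Helou and Pipa [5] used this fact to add an exact line search to MFISTA and OMFISTA. They showed that the resulting methods, MFISTA-LS and OMFISTA-LS, retain the accelerated bound on the cost. Their experiments also track the relative error $\|\mathbf f_k-\mathbf f^*\|/\|\mathbf f^*\|$, which their theorem does not address.

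Without line search, convergence of the iterates is now understood. It was proved in [6] for a modified momentum sequence. The original sequence was settled in 2025, by Jang and Ryu [7] for Nesterov's method and by Boţ, Fadili and Nguyen [8] for FISTA as well. Salzo [9] extended the result to inexact computations. The recent negative results need infinite dimension, where convergence can be only weak [10], or a continuous-time flow with subcritical damping [11].

With line search, Bolte and Pauwels [12] showed that the iterates of steepest descent can fail to converge on a smooth convex function, and [13] did the same for the Frank–Wolfe method. Those functions are assembled from infinitely many prescribed level sets. The cost (1) has only finitely many quadratic pieces, and a large class of descent methods does converge on such functions [14].

Here we show that MFISTA-LS can fail to converge on (1). To our knowledge, this is the first finite-dimensional LASSO problem on which a standard variant of FISTA, run with parameters that guarantee the $O(1/k^2)$ bound, has nonconvergent iterates. The construction closes a self-similar cycle by a symmetry, a device familiar from counterexamples for the BFGS method [15]. An extra difficulty is that MFISTA-LS is not autonomous: the $O(1/k)$ terms in its momentum decide the outcome of every cycle. We then adapt the argument of [7], [8] to show that clipping the step restores convergence. The example shows that the constant in the clipping condition is sharp.

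Section II recalls the algorithms. Section III presents the example, and Section IV the safe range of steps. The proofs are in the Appendices.

## II. Monotone and Overrelaxed FISTA With Line Search

Let $\Psi=\psi+\rho$ on $\mathbb R^P$, where $\psi$ is convex with 1-Lipschitz gradient and $\rho$ is proper, convex and lower semicontinuous. We assume that the minimum $\Psi^*$ is attained and that $\Psi(\mathbf f_0)<\infty$. For (1), the operator $\operatorname{prox}_\rho$ is the soft threshold $S_\lambda$.

We divide the sequence $t_k$ of [5] by its first term, so that $t_1=1$. Starting from $\mathbf y_1=\mathbf f_0$, OMFISTA-LS computes

$$\mathbf z_k=\operatorname{prox}_{\beta_k\rho}\big(\mathbf y_k-\beta_k\nabla\psi(\mathbf y_k)\big),\qquad \mathbf d_k=\mathbf z_k-\mathbf f_{k-1},\qquad \mathbf f_k=\mathbf f_{k-1}+\mu_k\mathbf d_k, \tag{2}$$

$$\mathbf y_{k+1}=\mathbf f_k+\frac{t_k-\mu_k}{t_{k+1}}\mathbf d_k+\frac{t_k}{t_{k+1}}(1-\kappa_k)(\mathbf y_k-\mathbf z_k), \tag{3}$$

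where $\alpha_k,\beta_k,\eta_k>0$ are parameters, $\kappa_k=\eta_k\alpha_k/\beta_k$, and

$$\mu_k\in\arg\min_{\mu\in\mathbb R}\Psi(\mathbf f_{k-1}+\mu\mathbf d_k). \tag{4}$$

The analysis in [3], [5] uses, for $k\ge2$, the conditions

$$t_k\ge1,\qquad t_k^2-\alpha_kt_k\le t_{k-1}^2,\qquad \eta_k\le\eta_{k-1},\qquad \kappa_k\le2-\beta_k, \tag{5}$$

$$\Psi(\mathbf f_k)\le(1-\alpha_k)\Psi(\mathbf f_{k-1})+\alpha_k\Psi(\mathbf z_k), \tag{6}$$

with equality in the second condition of (5).

MFISTA-LS is the case $\beta_k=\kappa_k=1$. Its standard parameters are $\alpha_k=\eta_k=1$ and

$$t_{k+1}=\Big(1+\sqrt{1+4t_k^2}\Big)/2 . \tag{7}$$

Our example only needs

$$1=t_1\le t_2\le\cdots,\qquad t_{k+1}-t_k\to\delta\in(0,\tfrac12]. \tag{8}$$

This covers (7) and the sequences $t_k=(k+a-1)/a$, $a>2$, of [6]. It also covers OMFISTA-LS with $\beta_k=1$ and constant $\alpha_k=1/\eta_k\le1$.

Define $\mathbf v_k=\mathbf f_k+t_{k+1}(\mathbf y_{k+1}-\mathbf f_k)$ and the relative step $s_k=\mu_k/t_k$. From (2) and (3),

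$$\mathbf y_k=\mathbf f_{k-1}+\frac{\mathbf v_{k-1}-\mathbf f_{k-1}}{t_k},\qquad \mathbf v_k=\mathbf v_{k-1}+\kappa_kt_k(\mathbf z_k-\mathbf y_k), \tag{9}$$

$$\mathbf f_k=(1-s_k)\mathbf f_{k-1}+s_k\tilde{\mathbf v}_k,\qquad \tilde{\mathbf v}_k:=\mathbf f_{k-1}+t_k\mathbf d_k=\mathbf v_{k-1}+\frac{\mathbf v_k-\mathbf v_{k-1}}{\kappa_k}. \tag{10}$$

For MFISTA-LS we have $\tilde{\mathbf v}_k=\mathbf v_k$. A relative step $s_k=2$ then reflects the iterate through $\mathbf v_k$.

## III. A LASSO Problem on Which the Iterates Do Not Converge

We write $\mathbf e_i$ for the coordinate vectors.

*Theorem 1:* Let $t_k$ satisfy (8). There are $\mathbf H\in\mathbb R^{8\times8}$ with $\|\mathbf H\|_2=1$, $\mathbf g\in\mathbb R^8$, $\lambda>0$ and a nonempty open set $\mathcal O\subset\mathbb R^8$ such that MFISTA-LS, applied to (1) from any $\mathbf f_0\in\mathcal O$, behaves as follows.

1. $\mathbf H\mathbf d_k\ne\mathbf 0$ for all $k$, so every line search (4) has a unique solution.
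2. $\Psi(\mathbf f_k)-\Psi^*=O(2^{-k/2})$.
3. The sequence $\mathbf f_k$ has exactly two cluster points, $2\mathbf e_6$ and $2\mathbf e_7$.

Moreover, for some $\mathbf f_0\in\mathcal O$, all steps $\mu_k$ are nonnegative and $\limsup\mu_k/t_k=2$.

The minimizers in the example form the segment joining the two cluster points. Hence $\limsup\|\mathbf f_k-\mathbf f^*\|/\|\mathbf f^*\|\ge1$ for every minimizer $\mathbf f^*$.

### A. The Problem

Choose $\theta\in(0,\frac18]$ with

$$(\tfrac56+\delta)(8\theta-4\theta^2)=2(\theta+\delta). \tag{11}$$

A root exists because the left side minus the right side equals $-2\delta<0$ at $\theta=0$ and $\frac{17}{32}(1-2\delta)\ge0$ at $\theta=\frac18$. Set

$$\sigma_0=\frac{8\theta-4\theta^2}{6}\le\frac5{32},\qquad \Lambda=1-6\sigma_0,\qquad \bar\omega=\frac{\sigma_0}{1-4\sigma_0},\qquad p=\frac\theta4,\qquad q=\sqrt{\frac1\theta-2-p^2}. \tag{12}$$

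For (7) one can take $\theta=1/8$, which gives $\sigma_0=5/32$ and $\Lambda=1/16$.

With $\boldsymbol\nu=(0,0,1,1,p/q)^T$, define

$$\mathbf B=\begin{pmatrix}m&-1&1&-p&-q\\-1&m&-p&1&-q\\1&-p&K&0&0\\-p&1&0&K&0\\-q&-q&0&0&K\end{pmatrix},\qquad \mathbf M=\varepsilon\boldsymbol\nu\boldsymbol\nu^T+\varepsilon^2\mathbf B,\qquad \mathbf A=\mathbf I-\mathbf M. \tag{13}$$

Fix $K$ so large that $\mathbf B\succ0$ for all $m\ge2$. Lemma 1 chooses $\varepsilon$ and $m$, with $0\prec\mathbf M\preceq\mathbf I/10$. The matrix $\mathbf M$ is invariant under the simultaneous exchange of indices $1\leftrightarrow2$ and $3\leftrightarrow4$.

For a vector $\mathbf h\in\mathbb R^5$, chosen in Lemma 3, let

$$\mathbf G=\begin{pmatrix}\mathbf A&0&-\mathbf h/\lambda\\0&\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)&0\\-\mathbf h^T/\lambda&0&\frac23\end{pmatrix},\qquad \mathbf H=\mathbf G^{1/2},\qquad \mathbf H^T\mathbf g=\mathbf e_6+\mathbf e_7+\lambda\sum_{i=1}^7\mathbf e_i. \tag{14}$$

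For large $\lambda$, the matrix $\mathbf G$ is positive semidefinite with norm 1, and its kernel is spanned by $\mathbf e_6-\mathbf e_7$. The equation for $\mathbf g$ is therefore solvable.

Write $\mathbf f=(\mathbf x,\mathbf u,\lambda\phi)$ with $\mathbf x\in\mathbb R^5$, $\mathbf u\in\mathbb R^2$ and $\phi\in\mathbb R$, and put $w=(u_1-u_2)/2$. Superscripts $x,u,\phi,w$ denote these components of any vector in $\mathbb R^8$. Expanding (1) gives

$$\Psi(\mathbf f)-\Psi^*=\Big[\tfrac12\mathbf x^T\mathbf A\mathbf x-\phi\,\mathbf h^T\mathbf x+\tfrac13\lambda^2\phi^2\Big]+\lambda^2|\phi|+\tfrac14(u_1+u_2-2)^2+2\lambda\sum_{i=1}^7\max(-f_i,0). \tag{15}$$

The bracket is positive definite for large $\lambda$. The minimizers are thus given by $\mathbf x=\mathbf 0$, $\phi=0$ and $\mathbf u\in U$, where $U$ is the segment from $(2,0)$ to $(0,2)$.

The shrinkage step is

$$\mathbf z^x=[\mathbf M\mathbf y^x+y^\phi\mathbf h]_+,\qquad \mathbf z^u=[(1+y^w,\,1-y^w)]_+,\qquad z^\phi=S_1\big(\tfrac13y^\phi+\lambda^{-2}\mathbf h^T\mathbf y^x\big), \tag{16}$$

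provided the entries inside the positive parts $[\cdot]_+$ exceed $-2\lambda$. In the construction these entries are bounded independently of $\lambda$, which is chosen last.

### B. The Mechanism

The component $\mathbf x$ runs through a cycle of four iterations. It starts almost at rest on the axis $\mathbf e_1$, and three iterations later it lands on the axis $\mathbf e_2$, closer to the origin. The entry $m$ is tuned so that the fourth shrinkage step nearly returns the same point: it reduces $\mathbf x$ only by a fraction of order $1/t_k$.

The line search then continues in this slowly descending direction until $\mathbf u$ reaches the far end of $U$. Since $\mathbf v_k$ lies over the midpoint of $U$, this happens at $s_k\approx2$. The long step also brings $\mathbf x$ almost to rest, and the cycle repeats with the two axes exchanged.

This mechanism requires $t_k$ to be large. The component $\phi$ acts as a timer that holds the iterate still until then.

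## IV. The Safe Range of Steps

*Theorem 2:* In the setting of Section II, let $\mathbf f_k$ be generated by (2) and (3), with any parameters and steps that satisfy (5) and (6). Assume that $\inf\kappa_k>0$ and $\eta_kt_k^2\to\infty$. If $\mu_k\ge0$ for all large $k$ and $\limsup\mu_k/t_k<2$, then $\mathbf f_k$ converges to a minimizer.

With the standard parameters, the run in the last sentence of Theorem 1 satisfies every hypothesis except that $\limsup\mu_k/t_k=2$. The constant 2 therefore cannot be increased, and the inequality must be strict, even for the LASSO.

Theorem 2 suggests a simple safeguard. Fix $\bar s\in[1,2)$, compute a solution $\mu^*$ of (4), and take

$$\mu_k=\min\{\max\{\mu^*,0\},\ \bar s\,t_k\}.$$

This step minimizes the cost over an interval containing $[0,1]$, so (6) holds by convexity whenever $\alpha_k\le1$. The cost bound of [5] depends on the step only through (6), so it is unchanged. With the standard parameters, Theorem 2 then gives convergence of the iterates. It also applies to plain MFISTA, where $\mu_k\in\{0,1\}$.

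## V. Conclusions

The cost guarantee of MFISTA-LS cannot be strengthened to convergence of the iterates, even for a LASSO problem with eight unknowns. Clipping the line search repairs this at negligible expense, and the threshold 2 for $\limsup\mu_k/t_k$ is sharp.

The example is stable under changes of the starting point, but its data are tuned and it uses exactly the step size $1/\|\mathbf H\|_2^2$. Some degeneracy is unavoidable, since the LASSO minimizer is unique when the columns of $\mathbf H$ are in general position [16]. We make no claim that the oscillation occurs for tomographic data. We also leave open whether the sign condition on $\mu_k$ in Theorem 2 is needed.

## Appendix A: Nonconvergence of MFISTA-LS

We first study the component $\mathbf x$ alone, with free momentum coefficients $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_3)$. Let $\mathbf X_0=\mathbf e_1$, $\mathbf Y_1=\gamma_0\mathbf e_1$, and

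$$\mathbf Z_j=[\mathbf M\mathbf Y_j]_+,\qquad \mathbf D_j=\mathbf Z_j-\mathbf X_{j-1},\qquad \mathbf X_j=\mathbf X_{j-1}+\hat\mu_j\mathbf D_j,\qquad \mathbf Y_{j+1}=\mathbf X_j+\gamma_j\mathbf D_j . \tag{17}$$

For $j=1,2$, the step $\hat\mu_j$ minimizes $\mathbf x^T\mathbf A\mathbf x$ on the line, so $\mathbf X_j^T\mathbf A\mathbf D_j=0$. We set $\hat\mu_3=1$ and stop at $\mathbf Z_4$. Inequalities between vectors are entrywise, and $\mathbf 1=(1,1,1,1)$.

*Lemma 1:* There are $\varepsilon>0$, $m\ge2$ and a compact cube $W$ centered at $\mathbf 1$ such that $0\prec\mathbf M\preceq\mathbf I/10$ and the following hold for $\boldsymbol\gamma\in W$.

(a) No entry of $\mathbf M\mathbf Y_1,\dots,\mathbf M\mathbf Y_4$ vanishes, $\mathbf D_1,\mathbf D_2,\mathbf D_3\neq\mathbf 0$, and all quantities in (17) are smooth in $\boldsymbol\gamma$.

(b) $\hat\mu_1,\hat\mu_2\in(0,2)$, $\mathbf X_1\ge0$ and $\mathbf X_2>0$.

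(c) $\mathbf Z_3=\zeta\mathbf e_2$ with $0<\zeta<\frac12$, and $\mathbf Z_3^T\mathbf A\mathbf D_3<0$. Also $\mathbf Z_4=\Gamma(\boldsymbol\gamma)\mathbf Z_3$ with $\Gamma(\mathbf 1)=1$.

(d) With $\hat\mu_j$ and $\partial_j\Gamma=\partial\Gamma/\partial\gamma_j$ evaluated at $\mathbf 1$, the function $\Sigma(\omega)=-\omega\,\partial_0\Gamma+\sum_{j=1}^3(\hat\mu_j+\delta)\partial_j\Gamma$ satisfies

$$0<\Sigma(\omega)<\frac{\bar\omega}{1+2\bar\omega}\qquad\text{for }0\le\omega\le\bar\omega. \tag{18}$$

*Proof:* Put $\mathbf b=(0,1,0,p,q)^T$ and $\mathbf c=\mathbf B\mathbf e_2$. Then

$$\mathbf M\mathbf e_1=\varepsilon^2(m\mathbf e_1+\mathbf e_3-\mathbf b),\qquad \mathbf M\mathbf e_2=\varepsilon^2\mathbf c,\qquad \|\mathbf b\|^2=\tfrac1\theta-1,\qquad \boldsymbol\nu^T\mathbf b=\tfrac\theta2 .$$

Also $\mathbf c^T\mathbf e_3=-p$ and $\mathbf c^T\mathbf b=p\ell$, where $\ell=(m+p-q^2)/p$. Let $m_0$ be the value of $m$ for which $\ell=(1-2\theta)/(1+2\theta)$. Then $m_0>q^2-p>5$.

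For now, replace the four positive parts in (17) by the coordinate projections onto the index sets $\{1,3\}$, $\{2,4,5\}$, $\{2\}$ and $\{2\}$. We check below that this changes nothing. All expansions are as $\varepsilon\to0$, uniformly for $(m,\boldsymbol\gamma)$ near $(m_0,\mathbf 1)$.

*Expansions.* We have $\mathbf Z_1=\gamma_0\varepsilon^2(m\mathbf e_1+\mathbf e_3)$ and

$$\hat\mu_1=1-\frac{\mathbf Z_1^T\mathbf A\mathbf D_1}{\mathbf D_1^T\mathbf A\mathbf D_1}=1+O(\varepsilon^2).$$

The vector $\mathbf X_1$ is supported on $\{1,3\}$, with $(\mathbf X_1)_3=\hat\mu_1\gamma_0\varepsilon^2$. Further, $(\mathbf A\mathbf D_1)_1=-1+O(\varepsilon^2)$ and $(\mathbf A\mathbf D_1)_3=(1+\gamma_0)\varepsilon^2+O(\varepsilon^3)$. The relation $\mathbf X_1^T\mathbf A\mathbf D_1=0$ therefore gives

$$(\mathbf X_1)_1=\gamma_0(1+\gamma_0)\varepsilon^4+O(\varepsilon^5)>0 .$$

Next, $\mathbf Y_2=-\gamma_1\mathbf e_1+\mathbf X_1+\gamma_1\mathbf Z_1$, so

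$$\begin{aligned}\mathbf M\mathbf Y_2&=\gamma_1\varepsilon^2(\mathbf b-\mathbf e_3-m\mathbf e_1)+\gamma_0(1+\gamma_1)\varepsilon^3\boldsymbol\nu+O(\varepsilon^4),\\ \mathbf D_2&=\varepsilon^2(\gamma_1\mathbf b-\gamma_0\mathbf e_3)+\gamma_0(1+\gamma_1)\varepsilon^3(\boldsymbol\nu-\mathbf e_3)+O(\varepsilon^4).\end{aligned} \tag{19}$$

Let $\xi=\gamma_1/\gamma_0$. Then $\hat\mu_2\to(1+\xi^2\|\mathbf b\|^2)^{-1}$, and

$$\frac{\mathbf D_2}{\varepsilon^2}\to\bar{\mathbf D}=\gamma_0(\xi\mathbf b-\mathbf e_3),\qquad \frac{\mathbf X_2}{\varepsilon^2}\to\bar{\mathbf X}=\gamma_0\frac{\xi^2\|\mathbf b\|^2\mathbf e_3+\xi\mathbf b}{1+\xi^2\|\mathbf b\|^2}.$$

Since $\mathbf Y_3=\mathbf X_2+\gamma_2\mathbf D_2$ and $\mathbf Y_4=-\gamma_3\mathbf X_2+(1+\gamma_3)\mathbf Z_3$, we obtain

$$\frac{\mathbf Z_3}{\varepsilon^4}\to\mathbf c^T(\bar{\mathbf X}+\gamma_2\bar{\mathbf D})\,\mathbf e_2,\qquad \frac{\mathbf Z_4}{\varepsilon^4}\to-\gamma_3\mathbf c^T\bar{\mathbf X}\,\mathbf e_2 . \tag{20}$$

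At $(m_0,\mathbf 1)$, both coefficients in (20) equal $p/(1+2\theta)>0$. The rescaled quantities are rational in $(\varepsilon,m,\boldsymbol\gamma)$, with denominators that do not vanish at $(0,m_0,\mathbf 1)$. Hence $\Gamma=(\mathbf Z_4)_2/(\mathbf Z_3)_2$ extends smoothly to a neighborhood of that point.

*Tuning.* At $\varepsilon=0$, (20) gives

$$\Gamma=\frac{\gamma_3}{\gamma_2R-1},\qquad R=-\frac{\mathbf c^T\bar{\mathbf D}}{\mathbf c^T\bar{\mathbf X}}=\frac{(1+\xi\ell)(1+\xi^2\|\mathbf b\|^2)}{\xi(\xi\|\mathbf b\|^2-\ell)} .$$

At $(m_0,\mathbf 1)$ we have $R=2$, $\partial R/\partial\ell>0$, and

$$\frac{\partial\log R}{\partial\xi}=\frac{1-2\theta}{2}+2(1-\theta)-1-(1-\theta)(1+2\theta)=\frac\Lambda2 .$$

So at this point $\Gamma=1$, $\partial\Gamma/\partial m\ne0$, and $(\partial_0\Gamma,\dots,\partial_3\Gamma)=(\Lambda,-\Lambda,-2,1)$. The implicit function theorem provides $m(\varepsilon)\to m_0$ for which $\Gamma(\mathbf 1)=1$. We use this $m$ from now on.

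At $\boldsymbol\gamma=\mathbf 1$ we have $(\hat\mu_1,\hat\mu_2,\hat\mu_3)\to(1,\theta,1)$. By (11), uniformly on $[0,\bar\omega]$,

$$\Sigma(\omega)\to-\Lambda\omega+(1+\delta)(1-\Lambda)-2(\theta+\delta)=\sigma_0-\Lambda\omega .$$

By (12), $0<\Lambda\bar\omega<\sigma_0<\sigma_0/(1-2\sigma_0)=\bar\omega/(1+2\bar\omega)$. This proves (18) for small $\varepsilon$.

*Signs.* Take $\boldsymbol\gamma=\mathbf 1$ and $\varepsilon$ small. The entries of $\mathbf M\mathbf Y_1$ and $\mathbf M\mathbf Y_2$ have the required strict signs, by the formula for $\mathbf M\mathbf e_1$ and (19). Since $0<\hat\mu_2<1$, we get $\mathbf X_2=(1-\hat\mu_2)\mathbf X_1+\hat\mu_2\mathbf Z_2>0$.

Now $\bar{\mathbf X}=(1-\theta)\mathbf e_3+\theta\mathbf b$ and $\bar{\mathbf X}+\bar{\mathbf D}=-\theta\mathbf e_3+(1+\theta)\mathbf b$. Therefore

$$\boldsymbol\nu^T(\bar{\mathbf X}+\bar{\mathbf D})=-\tfrac12\theta(1-\theta)<0,\qquad -\boldsymbol\nu^T\bar{\mathbf X}<0 .$$

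It follows that entries 3, 4 and 5 of both $\mathbf M\mathbf Y_3$ and $\mathbf M\mathbf Y_4$ are negative, of order $\varepsilon^3$. Their second entries are positive by (20). Also $\varepsilon^{-4}(\mathbf M\mathbf Y_3)_1\to(\mathbf e_3-\mathbf b)^T(\bar{\mathbf X}+\bar{\mathbf D})=-1/\theta<0$.

The first entry of $\mathbf M\mathbf Y_4$ needs one more order. Since $(\mathbf X_2)_1=O(\varepsilon^4)$,

$$(\mathbf M\mathbf Y_4)_1=\varepsilon^2(\mathbf b-\mathbf e_3)^T\mathbf X_2+O(\varepsilon^6).$$

By (19), $\mathbf A\mathbf D_2=\varepsilon^2(\mathbf b-\mathbf e_3)+\varepsilon^3\mathbf n+O(\varepsilon^4)$, where $\mathbf n=2(\boldsymbol\nu-\mathbf e_3)+(1-\theta/2)\boldsymbol\nu$ satisfies $\mathbf n^T\bar{\mathbf X}>0$. The relation $\mathbf X_2^T\mathbf A\mathbf D_2=0$ then yields

$$(\mathbf M\mathbf Y_4)_1=-\varepsilon^5\,\mathbf n^T\bar{\mathbf X}+O(\varepsilon^6)<0 .$$

So the four projections agree with the positive parts.

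Finally, $\zeta=O(\varepsilon^4)$ and $\mathbf Z_3^T\mathbf A\mathbf D_3=\zeta\,(-\theta\varepsilon^2+O(\varepsilon^3))<0$. Fix a small $\varepsilon$. All the strict inequalities persist on a small cube $W$. □

We say that iteration $k$ is *at rest with level* $r>0$ if, for some $i\in\{1,2\}$ and $\omega\in[0,\bar\omega]$,

$$\mathbf f_k^x=r\mathbf e_i,\qquad \mathbf y_{k+1}^x=\Big(1+\frac{\omega}{t_{k+1}}\Big)r\mathbf e_i,\qquad f_k^\phi=y_{k+1}^\phi=0,\qquad \mathbf f_k^u\in\{(2,0),(0,2)\}. \tag{21}$$

*Lemma 2:* There are $n_0$ and $w_0\in(0,\frac14]$, independent of $\mathbf h$ and $\lambda$, with the following property. Let $\mathbf h$ and $r_0$ be given, and let $\lambda$ be large enough. Suppose that iteration $k\ge n_0$ is at rest with level $r\le r_0$ and that $|v_k^w|\le w_0$.

Then iteration $k+4$ is at rest with level at most $r/2$, with $f^w_{k+4}=-f^w_k$ and $v^w_{k+4}=v^w_k$. All four iterations have $\mu>0$ and $\mathbf H\mathbf d\neq\mathbf 0$. For $j=1,2,3$ we have $\mu_{k+j}<2$ and $\|\mathbf f_{k+j}-\mathbf f_k\|=O(r+1/t_k)$. If $v_k^w=0$, then $s_{k+4}=2+O(1/t_k)$.

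*Proof:* All $x$-components below are $O(r_0)$. For large $\lambda$, the argument of $S_1$ in (16) thus lies in $(-1,1)$. The $\phi$-components stay zero, and $\mathbf h$ plays no further role. By symmetry we may assume $i=1$ and $f_k^w=1$. Write $\bar v=v_k^w$, and define

$$\gamma_0=1+\frac{\omega}{t_{k+1}},\qquad \gamma_j=\frac{t_{k+j}-\hat\mu_j}{t_{k+j+1}}\quad(j=1,2,3).$$

This is not circular, because $\hat\mu_j$ depends only on $\gamma_0,\dots,\gamma_{j-1}$. By (8), $\boldsymbol\gamma=\mathbf 1+O(1/t_k)$. We take $n_0$ so large that $\boldsymbol\gamma\in W$ and $t_k>2$.

*The three short steps.* We show by induction that the $x$-components follow (17), multiplied by $r$, with $\mu_{k+j}=\hat\mu_j$ for $j\le3$. At the same time we show that $\mathbf f^u\in U$, $f^w>\bar v$ and $v^w=\bar v$ are maintained.

Given these properties before iteration $k+j$, (9) gives $y_{k+j}^w\in(\bar v,1)$. By (16), $\mathbf z^x_{k+j}=r\mathbf Z_j$, $\mathbf z^u_{k+j}\in U$ and $z^w_{k+j}=y^w_{k+j}$. Hence $v^w_{k+j}=\bar v$, and $u_1+u_2=2$ on the search line. By (10), the step $\hat\mu_j$ multiplies $f^w-\bar v$ by $1-\hat\mu_j/t_{k+j}\in(0,1)$. It therefore puts $\mathbf u$ in the relative interior of $U$.

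For $j=1,2$, this step minimizes $\mathbf x^T\mathbf A\mathbf x$ on the line and makes all the other, nonnegative, terms of (15) vanish. So it solves (4). For $j=3$, the left and right derivatives of the cost at $\mu=1$ are

$$r^2\mathbf Z_3^T\mathbf A\mathbf D_3<0\qquad\text{and}\qquad r^2\mathbf Z_3^T\mathbf A\mathbf D_3+2\lambda r\sum_{l\ne2}(\mathbf X_2)_l>0 . \tag{22}$$

The second inequality holds for large $\lambda/r_0$, by compactness of $W$. Thus $\mu_{k+3}=1$.

*The long step.* In the same way, $\mathbf z_{k+4}^x=r\mathbf Z_4$ and $v^w_{k+4}=\bar v$. Put $\sigma=t_{k+4}(1-\Gamma(\boldsymbol\gamma))$. In terms of $s=\mu/t_{k+4}$, the search line is

$$\mathbf x=(1-s\sigma)r\zeta\mathbf e_2,\qquad w=\bar v+(1-s)(f^w_{k+3}-\bar v),\qquad u_1+u_2=2,\qquad\phi=0 . \tag{23}$$

It reaches $w=-1$ at $s^*=1+(1+\bar v)/(f^w_{k+3}-\bar v)$. Since $f^w_{k+3}=1-O(1/t_k)$, we have $s^*=2+O(|\bar v|+1/t_k)$.

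Taylor's formula, (8) and $\Gamma(\mathbf 1)=1$ give $\sigma=\Sigma(\omega)+o(1)$ as $k\to\infty$, uniformly in $\omega\in[0,\bar\omega]$. By (18), we can choose $n_0$ and $w_0$ so that $f^w_{k+3}-\bar v\ge\frac12$ and

$$0<s^*\sigma<1,\qquad \omega':=\frac{(s^*-1)\sigma}{1-s^*\sigma}\in(0,\bar\omega). \tag{24}$$

The left derivative of the cost in $s$ at $s^*$ then lies in $[-r_0^2,0)$. Beyond $s^*$ the entry $u_1$ is negative, which adds $2\lambda(f^w_{k+3}-\bar v)\ge\lambda$ to the derivative. For $\lambda>r_0^2$ we conclude that $s_{k+4}=s^*$.

The new level is $r'=(1-s^*\sigma)r\zeta\le r/2$. By (3),

$$\mathbf y^x_{k+5}=r'\mathbf e_2+\frac{(s^*-1)\sigma}{t_{k+5}}\,r\zeta\mathbf e_2=\Big(1+\frac{\omega'}{t_{k+5}}\Big)r'\mathbf e_2 ,$$

so (21) holds again. All four directions have $\mathbf d^x\ne\mathbf 0$, and hence $\mathbf H\mathbf d\ne\mathbf 0$. □

*Lemma 3:* There are $n\ge n_0$, $\mathbf h$ and $r_0$ such that, for every large $\lambda$, some starting point leads to an iteration $n$ at rest with level at most $r_0$ and $v_n^w=0$. For this starting point, $\mu_k\ge0$ and $\mathbf H\mathbf d_k\ne\mathbf 0$ for $k\le n$.

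*Proof:* Let $\pi_k=t_k/t_{k+1}\in(0,1]$. For $\chi\in(0,1)$, define positive numbers $l_1=1$ and $l_{k+1}=(1-\pi_k)\chi+\pi_kl_k/2$. Since $\pi_k\to1$, we have $l_k\to0$ uniformly in $\chi$. Fix $n\ge\max(n_0,4)$ such that $t_n\ge4$ and $l_n\le\frac14$ for all $\chi$.

Consider a trial run with prescribed steps: $\mu_1$ is the step that makes $f_1^\phi=0$, and $\mu_k=0$ for $1<k<n$. By (3),

$$\mathbf y_{k+1}=(1-\pi_k)\mathbf f_1+\pi_k\mathbf z_k\qquad(1\le k<n). \tag{25}$$

By (16), the $x$- and $\phi$-components of this run do not depend on the $u$-components, and they depend continuously on $\lambda^{-2}$. We first design them for $\lambda^{-2}=0$.

*The component $\phi$.* Set $\phi_n=1$ and $\phi_k=3(1+\phi_{k+1}/\pi_k)$ for $k<n$. Start from $f_0^\phi=\Phi:=\phi_1\ge27$. Then $y_k^\phi=\phi_k\in[1,\Phi]$ for $k\le n$. Also $z_k^\phi=\phi_{k+1}/\pi_k\ge1$ for $k<n$, while $z_n^\phi=S_1(1/3)=0$. The first step is $\mu_1=3\Phi/(2\Phi+3)\in(\frac75,\frac32)$.

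*The component $\mathbf x$.* Take $\mathbf h=\mathbf e_1-\Phi(\mathbf e_2+\dots+\mathbf e_5)$. For $X\in[0,\Phi]$, start from

$$\mathbf f_0^x=\frac{\mu_1\Phi-X}{\mu_1A_{11}-1}\,\mathbf e_1 .$$

The coefficient lies in $(0,6\Phi)$, because $A_{11}\ge0.9$. If $\mathbf y_k^x=Y\mathbf e_1$ with $0\le Y\le6\Phi$, then entries 2 to 5 of $\mathbf M\mathbf y^x_k+\phi_k\mathbf h$ are negative. In that case $\mathbf z_k^x=\zeta_k\mathbf e_1$ with $\zeta_k=M_{11}Y+\phi_k\in(0,2\Phi]$.

For $k=1$ this gives $\mathbf f_1^x=X\mathbf e_1$. By (25) and induction, it applies for $2\le k\le n$ with $Y\le2\Phi$. In particular, $0<\zeta_n\le\Phi/5+1<\Phi/2$. By the intermediate value theorem, some $X\in(0,\Phi)$ satisfies $\zeta_n=(1-\sigma_0/t_n)X$.

Keep these $\mathbf f_0^x$ and $f_0^\phi$, put $r_0=\Phi$, and let $\lambda$ be large but finite. By continuity, we still have $\mu_1\in(\frac75,\frac32)$, $|d_k^\phi|\ge\frac12$ for $k<n$, and $z_n^\phi=0$. Moreover,

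$$\mathbf f_1^x=X'\mathbf e_1,\qquad \mathbf z_n^x=(1-\sigma/t_n)X'\mathbf e_1,\qquad 0<X'<r_0,\qquad 0<\sigma<\frac{\bar\omega}{1+2\bar\omega}.$$

*The component $\mathbf u$.* Put $\chi=1-\mu_1/2\in(\frac14,\frac3{10})$, and start from $f_0^w=1+a$ with $a>0$. By (16) and (25), whatever the sum of the entries of $\mathbf f_0^u$,

$$f_1^w=1+a\chi,\qquad y_k^w=1+al_k,\qquad \mathbf z_k^u=(2+al_k,\,0)\qquad(k\le n).$$

Hence $v_n^w=1+a\chi-at_n(\chi-l_n/2)$. Since $t_n(\chi-l_n/2)-\chi\ge\frac15$, some $a\in(0,5]$ gives $v_n^w=0$.

The sum of the entries of $\mathbf f_1^u$ is an affine function of that of $\mathbf f_0^u$, with slope $1-\mu_1\ne0$. Choose it so that $\mathbf f_1^u$ lies on the line through $\mathbf z_n^u$ and $(0,2)$. All $x$-, $u$- and $\phi$-components of the run remain bounded as $\lambda\to\infty$.

*The line searches.* For $k<n$, the prescribed step ends at $\phi=0$. There, the term $\lambda^2|\phi|$ of (15) has one-sided derivatives $\pm\lambda^2|d_k^\phi|$, while all other terms have one-sided derivatives $O(\lambda)$. So for large $\lambda$ the prescribed steps are the solutions of (4), and the trial run is the true run.

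On the $n$th search line, $\phi=0$, $\mathbf x=(1-s\sigma)X'\mathbf e_1$ and $w=(1-s)f_1^w$. The component $\mathbf u$ passes through $\mathbf z_n^u$ at $s=1/t_n$ and reaches $(0,2)$ at $s^*=1+1/f_1^w\in(1,2)$. At $s^*$, the term $\frac12\mathbf x^T\mathbf A\mathbf x$ has a bounded negative derivative, and the term $\frac14(u_1+u_2-2)^2$ has derivative zero. The last term of (15) has left derivative zero and right derivative at least $2\lambda$. Thus $s_n=s^*$ for large $\lambda$.

As in Lemma 2, (21) holds with $\omega=(s^*-1)\sigma/(1-s^*\sigma)\in(0,\bar\omega)$. Each direction has $d^\phi\neq0$ or $\mathbf d^x\ne\mathbf 0$, so $\mathbf H\mathbf d_k\ne\mathbf 0$. □

*Proof of Theorem 1:* Take $n$, $\mathbf h$ and $r_0$ from Lemma 3, fix $\lambda$ large enough for Lemmas 2 and 3, and use the starting point of Lemma 3. By Lemma 2, every iteration $n+4j$ is at rest with level at most $2^{-j}r_0$, and $\mathbf f^u_{n+4j}$ alternates between $(0,2)$ and $(2,0)$. The three iterates that follow $\mathbf f_{n+4j}$ differ from it by $o(1)$. This proves claims 1 and 3.

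By (15), $\Psi(\mathbf f_{n+4j})-\Psi^*\le4^{-j}r_0^2/2$, and the cost is nonincreasing. This proves claim 2. Since $v^w_{n+4j}=0$, Lemmas 2 and 3 also give $\mu_k\ge0$ for all $k$ and $\limsup s_k=2$.

It remains to perturb $\mathbf f_0$. When $\mathbf H\mathbf d\ne\mathbf 0$, the line search is strongly convex in $\mu$, so its solution depends continuously on the base point and the direction. The first $n+4$ iterations therefore depend continuously on $\mathbf f_0$, and they keep $\mathbf H\mathbf d_k\ne\mathbf 0$ under small perturbations.

In iterations $n+3$ and $n+4$, no argument in (16) is at a threshold. The perturbed $\mathbf z_{n+3}$ and $\mathbf z_{n+4}$ are thus still positive on $\{2,6,7\}$ and zero elsewhere, with $u_1+u_2=2$. While this sign pattern is fixed, the one-sided derivatives of the cost at $\mathbf z_{n+3}$ along $\mathbf d_{n+3}$ vary continuously. By (22) they keep their signs, so $\mathbf f_{n+3}=\mathbf z_{n+3}$ still holds exactly.

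The next search line therefore has the form (23), with slightly changed coefficients, and the strict inequalities (24) persist. Hence iteration $n+4$ is at rest with level at most $r_0$ and $|v^w_{n+4}|\le w_0$. Lemma 2 applies from there on, and claims 1 to 3 hold on a neighborhood $\mathcal O$ of the original starting point. □

## Appendix B: Convergence for Restricted Steps

The energy below is that of [1], [3], [5]. Subtracting the energies of two minimizers is the idea of [7], [8]. The averaging step used there is modified here to allow weights that exceed 1 or have a finite sum.

*Proof of Theorem 2:* The optimality condition of the proximal step, convexity, and the Lipschitz bound on $\nabla\psi$ give the standard inequality

$$\Psi(\mathbf z_k)\le\Psi(\mathbf f)-\frac1{\beta_k}\langle\mathbf z_k-\mathbf y_k,\mathbf y_k-\mathbf f\rangle-\frac{2-\beta_k}{2\beta_k}\|\mathbf z_k-\mathbf y_k\|^2\qquad\text{for all }\mathbf f. \tag{26}$$

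Let $\mathbf f^*$ be a minimizer and $\Delta_k=\Psi(\mathbf f_k)-\Psi^*$. Apply (26) with $\mathbf f=(1-1/t_k)\mathbf f_{k-1}+\mathbf f^*/t_k$. By convexity, $\Psi(\mathbf f)-\Psi^*\le(1-1/t_k)\Delta_{k-1}$, and by (9), $\mathbf y_k-\mathbf f=(\mathbf v_{k-1}-\mathbf f^*)/t_k$. The steps are taken within the domain of $\Psi$, as is implicit in (6).

Insert the result in (6) and multiply by $\eta_kt_k^2$. Using (5) and (9), we obtain for $k\ge2$

$$\eta_kt_k^2\Delta_k\le\eta_{k-1}t_{k-1}^2\Delta_{k-1}-\langle\mathbf v_k-\mathbf v_{k-1},\mathbf v_{k-1}-\mathbf f^*\rangle-\tfrac12\|\mathbf v_k-\mathbf v_{k-1}\|^2 .$$

So $E_k(\mathbf f^*)=\eta_kt_k^2\Delta_k+\frac12\|\mathbf v_k-\mathbf f^*\|^2$ is nonincreasing, and hence convergent. It follows that $\Delta_k\to0$ and that $\mathbf v_k$ is bounded. Since $\inf\kappa_k>0$, the sequence $\tilde{\mathbf v}_k$ is bounded too.

Choose $\bar s\in[1,2)$ with $0\le s_k\le\bar s$ for large $k$. For these $k$, put $a_k=1-|1-s_k|\in[0,1]$. Then $s_k\le Ca_k$ with $C=\bar s/(2-\bar s)$. By (10),

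$$\|\mathbf f_k\|\le(1-a_k)\|\mathbf f_{k-1}\|+a_kC\|\tilde{\mathbf v}_k\| .$$

Thus $\mathbf f_k$ is bounded, and by lower semicontinuity its cluster points are minimizers.

If $\sum a_k<\infty$, then $\sum s_k<\infty$. By (10), $\sum\|\mathbf f_k-\mathbf f_{k-1}\|<\infty$, so $\mathbf f_k$ converges.

Suppose instead that $\sum a_k=\infty$. Let $\mathbf f'$ and $\mathbf f''$ be cluster points, and put $\mathbf e=\mathbf f'-\mathbf f''$. The difference $E_k(\mathbf f'')-E_k(\mathbf f')$ equals $\langle\mathbf v_k,\mathbf e\rangle$ plus a constant. So $\langle\mathbf v_k,\mathbf e\rangle$ has a limit $V$, and $\langle\tilde{\mathbf v}_k,\mathbf e\rangle$ has the same limit. By (10),

$$|\langle\mathbf f_k,\mathbf e\rangle-V|\le(1-a_k)\,|\langle\mathbf f_{k-1},\mathbf e\rangle-V|+a_kC\,|\langle\tilde{\mathbf v}_k,\mathbf e\rangle-V| .$$

Because $\sum a_k=\infty$, this forces $\langle\mathbf f_k,\mathbf e\rangle\to V$. Then $\langle\mathbf f',\mathbf e\rangle=\langle\mathbf f'',\mathbf e\rangle$, which means $\mathbf f'=\mathbf f''$. □

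## References

[1] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imag. Sci.*, vol. 2, no. 1, pp. 183–202, 2009.

[2] A. Beck and M. Teboulle, "Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems," *IEEE Trans. Image Process.*, vol. 18, no. 11, pp. 2419–2434, 2009.

[3] M. Yamagishi and I. Yamada, "Over-relaxation of the fast iterative shrinkage-thresholding algorithm with variable stepsize," *Inverse Problems*, vol. 27, no. 10, p. 105008, 2011.

[4] Y. Li and S. Osher, "A new median formula with applications to PDE based denoising," *Commun. Math. Sci.*, vol. 7, no. 3, pp. 741–753, 2009.

[5] M. V. W. Zibetti, E. S. Helou, and D. R. Pipa, "Accelerating overrelaxed and monotone fast iterative shrinkage-thresholding algorithms with line search for sparse reconstructions," *IEEE Trans. Image Process.*, vol. 26, 2017, doi:10.1109/TIP.2017.2699483.

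[6] A. Chambolle and Ch. Dossal, "On the convergence of the iterates of the 'fast iterative shrinkage/thresholding algorithm'," *J. Optim. Theory Appl.*, vol. 166, pp. 968–982, 2015.

[7] U. Jang and E. K. Ryu, "Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof," arXiv:2510.23513, 2025.

[8] R. I. Boţ, J. Fadili, and D.-K. Nguyen, "The iterates of Nesterov's accelerated algorithm converge in the critical regimes," arXiv:2510.22715, 2025.

[9] S. Salzo, "The iterates of FISTA converge even under inexact computations and stochastic gradients," arXiv:2511.12665, 2025.

[10] H. H. Bauschke and T. T. Tung, "FISTA converges only weakly," arXiv:2612.10287, 2026.

[11] P. Morteza, "Nonconvergent Nesterov trajectories for smooth convex objectives," arXiv:2612.36924, 2026.

[12] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999, 2020.

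[13] J. Bolte, C. W. Combettes, and E. Pauwels, "The iterates of the Frank–Wolfe algorithm may not converge," arXiv:2202.08711, 2022.

[14] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[15] W. F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," arXiv:1309.7922, 2013.

[16] R. J. Tibshirani, "The lasso problem and uniqueness," *Electron. J. Statist.*, vol. 7, pp. 1456–1490, 2013.
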